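# Equilibrium flows without Lipschitz dependence on the state: convergence of the best reply scheme and its sharp rate in the convex monotone case

Claude

*Autonomous unpublished manuscript*

**Abstract**

The relaxed best reply scheme of mean field games is known to converge to an equilibrium flow, as the time step τ vanishes, under assumptions that include Lipschitz dependence of the cost on the strategy of the population. We replace this dependence by a weighted continuity assumption, which every continuous cost on a compact space satisfies. Without convexity, and keeping the compactness and semicontinuity assumptions of the known theorem, subsequences converge as long as the limit and its cost stay bounded. For convex costs this convergence is global in time. If a one-sided monotonicity inequality also holds, compactness is not needed and the error is $O(\sqrt{\eta(\tau)})$, where η quantifies the continuity. For α-Hölder dependence this is $O(\tau^{\alpha/(4-2\alpha)})$. The order is optimal in the worst case for every η, and convergence can fail for a cost that is only separately continuous. We apply the results to games with local couplings and to games on the whole Wasserstein space.

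Keywords: gradient flows; mean field games; best reply; error estimates.

## 1 Introduction

Let $(\mathcal X,d)$ be a complete metric space, and let $\mathcal C(x,y)\in(-\infty,+\infty]$ be the cost of the strategy $x$ in a population that plays $y$. Turinici [13] introduced the *equilibrium flow*

$$\partial_t x+\nabla_1\mathcal C(x,x)=0,\qquad x(0)=\bar x, \tag{1}$$

as the limit, for $\tau\to0$, of the *relaxed best reply* scheme

$$x_0=\bar x,\qquad x_{k+1}\in\mathcal M(x_k,\tau):=\operatorname*{argmin}_{y\in\mathcal X}\Big\{\frac{d^2(y,x_k)}{2\tau}+\mathcal C(y,x_k)\Big\}. \tag{2}$$

His convergence theorem has two forms. For general costs the limit satisfies an energy dissipation inequality (EDI) [13, Theorem 1]. For convex costs it satisfies an evolution variational inequality (EVI) [13, Theorem 2]. Both forms require compactness and a uniform Lipschitz bound on $\mathcal C(x,\cdot)$, and neither gives a rate.

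We ask how much regularity in the second argument the scheme really needs. Our assumption, (H₂) below, is a continuity condition described by an arbitrary concave function η that vanishes at $0$. The Lipschitz case corresponds to $\eta(s)=O(s)$.

* **General costs (Theorem 1).** The Lipschitz bound can be replaced by (H₂), with convergence up to a possible blow-up time. There is no blow-up for continuous costs on compact spaces, or when $\eta(s)=O(s)$.
* **Convex costs (Theorem 2).** Under (H₂) and compactness, subsequences converge for all times. Compactness can be replaced by the one-sided inequality
$$\mathcal C(x,y)+\mathcal C(y,x)-\mathcal C(x,x)-\mathcal C(y,y)\le\kappa\, d^2(x,y), \tag{3}$$
and then the whole scheme converges with error $O(\sqrt{\eta(\tau)})$.
* **Optimality (Theorem 3).** For every η this is the exact worst-case order, already in $\mathbb R^3$. For convex costs on a compact space that satisfy (3), joint continuity is enough for convergence and separate continuity is not.

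### 1.1 Motivation and literature review

A Nash-MFG equilibrium is a point $x$ with $\mathcal C(x,x)<\infty$ and $\mathcal C(x,x)\le\mathcal C(v,x)$ for all $v$. Best reply iterations are a natural way to look for one [2], because each step is a single minimization against a frozen population. However, the Lipschitz assumption excludes basic models, such as the local congestion costs of Section 3.1. For $\kappa=0$, inequality (3) is the monotonicity condition of Lasry and Lions [9].

The closest later work is that of Conger, Hoffmann and Savaré [4]. They call (3) *interaction dissipativity* and develop a theory of EVI flows for bifunctions that includes existence, contraction and steady states. Their scheme is implicit: each step is itself an equilibrium problem, solved under a barycentric convexity assumption. Isobe and Shimoyama [6] treat the min-max case, also with an implicit scheme. For locally Lipschitz couplings and data of finite slope they obtain the order $1/2$. Thus condition (3) and the contraction it implies are not new. Our results concern the scheme (2), whose explicit part can be unstable even when the flow is well posed.

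For explicit schemes, Cavagnari, Savaré and Sodini [3] prove the order $1/2$ for dissipative fields in Wasserstein space, assuming bounded discrete velocities. Contreras and Peypouquet [5] study forward-backward approximations of evolution equations in linear spaces. In our setting the discrete velocities may be unbounded, and the limit may fail to be absolutely continuous on every interval.

Several tools are borrowed. The De Giorgi interpolation and the discrete EVI are taken from [1]. The comparison of two schemes through interpolated squared distances follows [1, Chapter 4] and [12], and the doubling of variables goes back to [8]. Assumption (H₂) is modelled on relative boundedness with bound zero [7]. Trading Hölder continuity for a quadratic term plus a constant is familiar from [11].

## 2 Theoretical results

### 2.1 Basic reminders and assumptions

Set $E(x)=\mathcal C(x,x)$ and $D=\{E<\infty\}$, and fix $\bar x\in D$. We use two basic assumptions.

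**(H₁)** $E$ is lower semicontinuous (l.s.c.), $\{\mathcal C(\cdot,z)<\infty\}=D$ for all $z\in D$, and for some $o\in\mathcal X$ and $c_0\ge0$,
$$W(x):=E(x)+c_0\big(1+d^2(x,o)\big)\ge1+d^2(x,o)\quad\text{for all }x.$$

**(H₂)** There is a concave function η on $(0,\infty)$, with $\eta(s)\ge s$ and $\eta(0^+)=0$, such that for all $x,y,z\in D$ and $s>0$,
$$|\mathcal C(x,y)-\mathcal C(x,z)|\le\frac{d^2(y,z)}s+\eta(s)\big(W(x)+W(y)+W(z)\big). \tag{4}$$

Such an η is nondecreasing, and $\eta(as)\le a\eta(s)$ for $a\ge1$. On each sublevel of $W$, (4) makes $\mathcal C(x,\cdot)$ uniformly continuous, uniformly in $x$.

**Remark 1** Assumption (H₂) holds as soon as, for each $\varepsilon>0$, the left side of (4) is at most $K_\varepsilon d^2(y,z)+\varepsilon(W(x)+W(y)+W(z))$. Indeed, the least admissible coefficient in (4) then tends to $0$ with $s$, and it is bounded because $d^2(y,z)\le2W(y)+2W(z)$. Take for η its concave envelope plus $s$.

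In particular, every real continuous cost on a compact space satisfies (H₁) and (H₂). If $\mathcal C(x,\cdot)$ is α-Hölder uniformly in $x$, Young's inequality gives $\eta(s)=c\,(s+s^{\alpha/(2-\alpha)})$.

For $x,v\in D$ put
$$B(x,v)=\mathcal C(v,x)-\mathcal C(x,x),$$
and put $B(x,v)=-\infty$ if $x\notin D$. The left side of (3) is $B(x,y)+B(y,x)$.

The letter $c$ denotes constants that depend only on $c_0$, the function η and the convexity parameter λ introduced below. Constants $K$ may also depend on a time horizon $T$ and on κ. Any further dependence is indicated.

**Lemma 1** *Assume (H₁) and (H₂). For $x,v\in D$,*
$$\begin{aligned}B(x,v)&\le-\tfrac12W(x)+c\big(W(v)+d^2(x,v)\big),\\ -B(x,v)&\le-\tfrac12W(v)+c\big(W(x)+d^2(x,v)\big).\end{aligned} \tag{5}$$
*Hence $|B(x,v)|\le c(W(x)+W(v))$. Moreover, $B(\cdot,v)$ is upper semicontinuous on $\mathcal X$, and $\mathcal C(\cdot,v)$ is l.s.c. at $v$.*

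**Proof** Choose $s$ with $\eta(s)\le1/4$. By (4),
$$|B(x,v)-E(v)+E(x)|\le d^2(x,v)/s+\tfrac12\big(W(x)+W(v)\big).$$
Both lines of (5) now follow from $E\le W$ and
$$-E(x)\le-W(x)+2c_0\big(W(v)+d^2(x,v)\big). \tag{6}$$

Let $y_n\to y$ with $B(y_n,v)$ bounded below. By (5), $W(y_n)$ is bounded. So $y\in D$ and $\mathcal C(v,y_n)\to\mathcal C(v,y)$. As $E$ is l.s.c., $\limsup B(y_n,v)\le B(y,v)$.

Finally, if $y_n\to v$ with $\mathcal C(y_n,v)$ bounded above, then $W(y_n)$ is again bounded. So $\mathcal C(y_n,v)-E(y_n)\to0$, which gives the last claim. ■

For a sequence $(x_k)\subset D$ with time step τ we write
$$x^\tau(t)=x_{\lceil t/\tau\rceil},\quad \delta_k=d(x_k,x_{k+1}),\quad g_k=-B(x_k,x_{k+1}),\quad E_k=E(x_k),\quad W_k=W(x_k).$$
Solutions of (2) satisfy $\delta_k^2\le2\tau g_k$. Their De Giorgi interpolants, used in [13], stay within $2\max\delta_k$ of $x^\tau$, so our convergence results also hold for those interpolants.

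**Lemma 2** *Assume (H₁), (H₂) and $\delta_k^2\le4\tau g_k$ for all $k$. Then for $v\in D$,*
$$|\mathcal C(v,x_k)-\mathcal C(v,x_{k+1})|\le\tfrac12g_k+8\eta(\tau)\big(W(v)+W_k+W_{k+1}\big), \tag{7}$$
$$g_k\le2(E_k-E_{k+1})+32\eta(\tau)(W_k+W_{k+1}). \tag{8}$$
*If $\eta(s)=O(s)$, then for small τ and $n\tau\le T+1$,*
$$W_n+\sum_{k<n}\delta_k^2/\tau\le KW_0. \tag{9}$$

**Proof** Inequality (7) is (4) with $s=8\tau$. Since
$$g_k=E_k-E_{k+1}+\mathcal C(x_{k+1},x_{k+1})-\mathcal C(x_{k+1},x_k),$$
(7) with $v=x_{k+1}$ gives (8).

Next,
$$c_0\big(d^2(x_{k+1},o)-d^2(x_k,o)\big)\le c_0\delta_k\big(\sqrt{W_k}+\sqrt{W_{k+1}}\big)\le\frac{\delta_k^2}{16\tau}+8c_0^2\tau(W_k+W_{k+1}).$$
If $\eta(s)=O(s)$, this and (8) give $W_{k+1}-W_k+\delta_k^2/(16\tau)\le c\tau(W_k+W_{k+1})$. The discrete Gronwall lemma yields (9). ■

### 2.2 Definition of EDI / EVI equilibrium flows

For $x:[a,b]\to D$ and a division $\Delta=\{a=t_0<\dots<t_m=b\}$, define as in [13]
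$$\Upsilon(\Delta;x)=\sum_iB\big(x(t_i),x(t_{i+1})\big),\qquad \Upsilon(x,a,b)=\liminf_{|\Delta|\to0}\Upsilon(\Delta;x),$$
$$|\nabla_1\mathcal C|(x,y)=\limsup_{z\to x}\frac{(\mathcal C(x,y)-\mathcal C(z,y))^+}{d(x,z)}.$$
We call a curve *regular* if it takes values in $D$ and is locally absolutely continuous, with metric derivative $|x'|\in L^2_{loc}$.

**Definition 1** A regular curve on $[0,T^*)$ is an *EDI equilibrium flow* if, for all $0\le a<b<T^*$,
$$\Upsilon(x,a,b)+\frac12\int_a^b|x'|^2dt+\frac12\int_a^b|\nabla_1\mathcal C|^2(x(t),x(t))\,dt\le0. \tag{10}$$

**Definition 2** A continuous curve on $[0,\infty)$ with $W\circ x\in L^1_{loc}$ is an *EVI equilibrium flow*, with parameter λ, if for all $v\in D$ and $0\le a<b$,
$$\frac12d^2(x(b),v)-\frac12d^2(x(a),v)+\frac\lambda2\int_a^bd^2(x(t),v)\,dt\le\int_a^bB(x(t),v)\,dt. \tag{11}$$

This is the integrated form of [13, Definition 3], without the requirement of absolute continuity. Theorem 3 shows that this requirement has to be dropped.

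We recall the assumptions of [13], with their original numbers.

* **(A₁)** $\mathcal C$ is bounded below.
* **(A₂)** Each $\mathcal C(\cdot,z)$ is l.s.c. For some $\lambda\in\mathbb R$ and all $z,v$, any two points are joined by a curve γ along which $\mathcal C(\cdot,z)$ is λ-convex and $\frac12d^2(\cdot,v)$ is $1$-convex. Here λ-convexity of $f$ means $f(\gamma_s)\le(1-s)f(\gamma_0)+sf(\gamma_1)-\frac\lambda2s(1-s)d^2(\gamma_0,\gamma_1)$.
* **(A₃)** $\mathcal M(x,\tau)\ne\emptyset$ for all $x\in D$ and $\tau\le\bar\tau$.
* **(A₄)** The sublevels of $E$ meet closed balls in compact sets.
* **(A₅)** $|\nabla_1\mathcal C|$ is l.s.c. in the pair $(x,y)$.
* **(A₆)** $\mathcal C(x,y)\le\mathcal C(x,z)+Ld(y,z)$.
* **(A₇)** $\Upsilon(x,a,b)\le\liminf\Upsilon(\Delta_n;y_n)$ whenever $x:[a,b]\to D$ is absolutely continuous, $|\Delta_n|\to0$, and the maps $y_n:[a,b]\to D$ converge uniformly to $x$ with bounded lengths.
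* **(A₈)** $|\mathcal C(x,y)+\mathcal C(y,z)-\mathcal C(x,z)-\mathcal C(y,y)|\le C_Ld(x,y)d(y,z)$ on $D$.

In (A₇) we measure the length of $y_n$ along $\Delta_n$, which is the quantity estimated when (A₇) is applied in [13]. If $D$ is geodesic, geodesic interpolation shows that using the full length gives the same assumption.

Assumptions (A₁), (A₄) and (A₆) imply (H₁) and (H₂) with $\eta(s)=(1+L^2)s$. Assumption (A₈) implies (3) with $\kappa=C_L$.

### 2.3 Convergence of numerical schemes: general situation

In [13] the length of the discrete curves is bounded by means of (A₆). We obtain this bound from (A₇), applied to constant curves.

**Theorem 1** *Assume (H₁), (H₂), (A₃), (A₄), (A₅) and (A₇). Consider solutions of (2) along a sequence $\tau\to0$. There are $T^*\in(0,\infty]$ and a subsequence along which $x^\tau$ converges, locally uniformly on $[0,T^*)$, to an EDI equilibrium flow $x$ starting from $\bar x$.*

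*If $T^*<\infty$, then $W\circ x$ is unbounded on $[0,T^*)$. If $W$ is bounded on $D$, or if $\eta(s)=O(s)$, then $T^*=\infty$.*

**Proof** A *chain* is a finite sequence $y_0,\dots,y_m$ in $D$. Its length is $\sum d(y_i,y_{i+1})$ and its value is $\sum B(y_i,y_{i+1})$.

**Step 1: short chains.** Consider chains whose lengths tend to $0$ and whose first points tend to some $z\in D$. Repeating a point changes neither length nor value, so we can place the $n$-th chain on a division of $[0,1]$ of mesh at most $1/n$. By (A₇) for the constant curve $z$, the lower limit of the values is nonnegative. This has two consequences.

First, $W$ is continuous on $D$. Indeed, if $y_n\to z$ in $D$, the chains $(y_n,z)$ give $\liminf B(y_n,z)\ge0$. By (5), $W(y_n)$ is bounded. Hence $\mathcal C(z,y_n)\to E(z)$, and so $\limsup E(y_n)\le E(z)$.

Second, fix an integer $M>W(\bar x)$. The set $Q_M=\{W\le M\}$ is compact by (A₄). Arguing by contradiction, we find $\rho=\rho(M)>0$ such that every chain that starts in $Q_M$ and has length at most ρ has value at least $-1$.

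**Step 2: the kinetic bound.** Let $N\le\infty$ be the first index with $W_N>M$. For $k<N$, (5) gives $\delta_k^2\le2\tau g_k\le c\tau(M+\delta_k^2)$. Thus $\max_{k<N}\delta_k\to0$, and we may suppose that these steps are at most $\rho/2$.

For finite $n\le N$, cut $x_0,\dots,x_n$ into consecutive chains of length at most ρ, all but the last being longer than $\rho/2$. Step 1 gives
$$\sum_{k<n}\frac{\delta_k^2}{2\tau}\le\sum_{k<n}g_k\le1+\frac2\rho\sum_{k<n}\delta_k\le1+\sum_{k<n}\frac{\delta_k^2}{4\tau}+\frac{4n\tau}{\rho^2}.$$
Therefore
$$\sum_{k<n}\delta_k^2/\tau\le4+16n\tau/\rho^2. \tag{12}$$

**Step 3: the limit curve.** By (12), the stopped curves $x^\tau(\min(t,N\tau))$ are asymptotically equicontinuous on bounded intervals. Their distance to $Q_M$ tends to $0$. By the Arzelà–Ascoli argument and a diagonal extraction, for every $M$ they converge locally uniformly to a continuous curve in $Q_M$, and $N\tau\to T_M\in[0,\infty]$. The piecewise constant speeds $\delta_k/\tau$ are locally bounded in $L^2$. So the limit is regular, and any weak limit of the speeds dominates its metric derivative.

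If $T_M<\infty$, continuity of $W$ on $D$ shows that $W=M$ at time $T_M$ on the limit curve. In particular $T_M>0$. The limits for different $M$ agree up to the smaller stopping time. They define a curve $x$ on $[0,T^*)$, where $T^*=\sup_MT_M$. The claims about $T^*$ follow, the last one from (9).

**Step 4: the inequality.** Choose $y_{k,r}\in\mathcal M(x_k,r)$ for $0<r<\tau$. The De Giorgi estimates [1, Section 3.1] state that $d(y_{k,r},x_k)\le\delta_k$ and
$$g_k=\frac{\delta_k^2}{2\tau}+\int_0^\tau\frac{d^2(y_{k,r},x_k)}{2r^2}dr,\qquad|\nabla_1\mathcal C|(y_{k,r},x_k)\le\frac{d(y_{k,r},x_k)}r. \tag{13}$$
They use only the existence of minimizers, a quadratic lower bound on $\mathcal C(\cdot,x_k)$, and its lower semicontinuity at $x_k$. These are provided by (A₃) and Lemma 1.

Fix $a<b<T^*$. Let Δ consist of $a$, $b$ and the multiples of τ between them. Then $\Upsilon(\Delta;x^\tau)=-\sum g_k$, summed over $\lceil a/\tau\rceil\le k<\lceil b/\tau\rceil$. Sum (13) over these indices and take lower limits term by term.

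For Υ use (A₇), the lengths being bounded by (12). For the speeds use weak lower semicontinuity in $L^2$. For the slopes use (A₅) and Fatou's lemma, noting that $(y_{k,r},x_k)\to(x(t),x(t))$ when $k\tau+r=t$. This gives (10). ■

### 2.4 Convergence of numerical schemes: convex case

Convexity enters through a single inequality. We call $(x_k)\subset D$ a *reply sequence* with step τ if, for all $k$ and all $v\in D$,
$$\frac{d^2(x_{k+1},v)-d^2(x_k,v)}{2\tau}+\frac\lambda2d^2(x_{k+1},v)\le\mathcal C(v,x_k)-\mathcal C(x_{k+1},x_k). \tag{14}$$

**(H₃)** $\mathcal C(\cdot,z)$ is l.s.c. for $z\in D$. For some $\lambda\in\mathbb R$ and all small τ, a reply sequence starts from every point of $D$.

**Remark 2** Assume (H₁), (H₂) and (A₂). By (5), $\mathcal C(\cdot,x_k)$ is bounded below on balls. Then [1, Theorem 4.1.2] states that, for $\lambda\tau>-1$, the minimizer in (2) exists, is unique and satisfies (14). So (H₃) holds, and **the best reply scheme is a reply sequence**.

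Assumption (H₃) also holds, with no convexity of the distance, if each $\mathcal C(\cdot,z)$ is l.s.c. and has an EVI$_\lambda$ gradient flow $S^z$ starting from $z$. Take $x_{k+1}=S^{x_k}(h)$, where $\int_0^he^{\lambda s}ds=\tau$. Then (14) is the integrated EVI of [10, Section 3]. In this case the results below concern this modified scheme.

**Theorem 2** *Assume (H₁)–(H₃). For each small τ take a reply sequence starting from $\bar x$.*

1. *Under (A₄), every sequence $\tau\to0$ has a subsequence along which $x^\tau$ converges, locally uniformly on $[0,\infty)$, to an EVI equilibrium flow.*

2. *Instead of (A₄), suppose that every point of $\mathcal X$ has a neighbourhood $U$ such that (3) holds on $U\cap D$ for some κ. Then exactly one EVI equilibrium flow $x$ starts from $\bar x$. For every $T$ there are $K$ and $\tau_0>0$, which may depend on all the data, such that*
$$\sup_{t\le T}d^2\big(x^\tau(t),x(t)\big)\le K\,W(\bar x)\,\eta(\tau)\qquad(\tau\le\tau_0). \tag{15}$$

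3. *If (3) holds on all of $D$, then $K$ and $\tau_0$ depend only on $T,\lambda,\kappa,c_0$ and η. Any two EVI equilibrium flows satisfy*
$$d(x(t),y(t))\le e^{-(\lambda-\kappa)t}d(x(0),y(0)). \tag{16}$$

4. *If in addition $\mu:=\lambda-\kappa>0$ and $\lambda\ge0$, there is a unique Nash-MFG equilibrium $x^*$, and every flow converges to it at the rate $e^{-\mu t}$. For small τ and all $k\ge0$,*
$$d^2(x_k,x^*)\le2(1+\mu\tau)^{-k}d^2(\bar x,x^*)+K^*W(\bar x)\eta(\tau), \tag{17}$$
*where $K^*$ does not depend on $k$, τ or $\bar x$.*

**Proof** We use Lemmas 3–5, proved in the appendix.

**Proof of item 1.** By (27), the curves $x^\tau$ are asymptotically equicontinuous. Let $\tau\le h\le1/16$ and $m\tau\le T+1$. The indices $j\ge0$ with $0\le m-j\le h/\tau$ either include $0$ or number more than $h/\tau$. By (26), one of them satisfies $W_j\le KW_0/h$. By (27), the squared distance from $x_m$ to the compact set $\{W\le KW_0/h\}$ is therefore at most $KW_0(|\log h|^{-1}+\eta(\tau))$.

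As $h$ is arbitrary, the values $x^\tau(t)$ are totally bounded along any sequence $\tau\to0$. So a subsequence converges locally uniformly to a continuous curve $x$.

Any such limit is an EVI flow, whether or not (A₄) holds. First, $W\circ x\in L^1_{loc}$ by (26) and Fatou's lemma. Next, multiply (25) with $i=k+1$ by τ, and sum over $\lceil a/\tau\rceil\le k<\lceil b/\tau\rceil$. The remainders add up to $O(\eta(\tau))$ by (26). The functions $B(x^\tau(\cdot),v)$ are uniformly bounded above by (5), and $B(\cdot,v)$ is upper semicontinuous. Fatou's lemma gives (11).

**Proof of item 2.** Let $t^*$ be the supremum of the $b\ge0$ for which $x^\tau$ is uniformly Cauchy on $[0,b]$ as $\tau\to0$. Suppose that $t^*<\infty$. By (27), the family is uniformly Cauchy on $[0,t^*]$. Let $U$ be a neighbourhood of $\lim x^\tau(t^*)$ on which (3) holds. By (27) again, there is $h>0$ such that, for small τ, all $x_i$ with $|i\tau-t^*|\le2h$ lie in $U$. Lemma 4 on $[t^*,t^*+h]$ now contradicts the definition of $t^*$. Hence $x^\tau$ converges locally uniformly, and its limit $x$ is an EVI flow.

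Since $x([0,T])$ is compact, there are $\varepsilon>0$ and κ such that
$$\text{(3) holds for any two points of }D\text{ within }\varepsilon\text{ of the same }x(t),\ t\le T. \tag{18}$$
For small steps τ and σ, Lemma 4 therefore applies on all of $[0,T]$. Letting $\sigma\to0$ gives (15).

If another flow agrees with $x$ up to a time $a$, Lemma 5 in a neighbourhood of $x(a)$ shows that the two agree a little longer. This proves uniqueness.

**Proof of item 3.** Lemmas 4 and 5 now apply without localization.

**Proof of item 4.** A locally uniform limit of EVI flows is an EVI flow. Indeed, (11) and (5) bound the integrals of $W$, and Fatou's lemma applies as in item 1. By (16), the flows thus extend to a semigroup $S_t$ of strict contractions on $\overline D$. The unique fixed point $x^*$ of $S_1$ is fixed by every $S_t$, and (16) gives the exponential convergence. Since the constant curve $x^*$ is a flow, $x^*\in D$ and
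$$\tfrac\lambda2d^2(x^*,v)\le B(x^*,v)\qquad(v\in D). \tag{19}$$
So $x^*$ is an equilibrium.

Conversely, start a reply sequence from an equilibrium $y$. Then $\delta_0^2\le4\tau g_0\le0$, so (14) shows that $y$ also satisfies (19). Adding the two inequalities gives $\lambda d^2(x^*,y)\le\kappa d^2(x^*,y)$, and hence $y=x^*$.

For (17), write $u_k=d^2(x_k,x^*)$ and $\eta=\eta(\tau)$. By (3) and (19),
$$B(x_{k+1},x^*)\le(\kappa-\lambda/2)u_{k+1}.$$
Average this bound and the first line of (5) with weights $1-\theta$ and $\theta=2(112+58\mu)\eta$. For small τ, (25) then gives
$$\frac{u_{k+1}-u_k}{2\tau}+\frac\mu2u_{k+1}+(112+58\mu)\eta W_{k+1}\le r_k+K^*\eta .$$
By (8), $r_k\le2(E_k-E_{k+1})+56\eta(W_k-W_{k+1})+112\eta W_{k+1}$. Set
$$V_k=\tfrac12u_k+2\tau E_k+56\tau\eta W_k.$$
As $\tau\le\min(1,\eta)$, we have $V_k\le\frac12u_k+58\eta W_k$. It follows that $(1+\mu\tau)V_{k+1}\le V_k+K^*\tau\eta$. By (6), also $V_k\ge\frac14u_k-K^*\eta$ for small τ. Iteration gives (17). ■

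Regular EVI flows also satisfy the conclusion of Theorem 1 when (A₅) and (A₇) are replaced by a first order version of (3).

**Proposition 1** *Assume (H₁)–(H₃).*

1. *The limits in items 1 and 2 of Theorem 2 are regular if $\eta(s)=O(s)$. The limit in item 2 is regular, for any η, if $|\nabla_1\mathcal C|(\bar x,\bar x)<\infty$.*
2. *Suppose that, uniformly on compact subsets of $D$,*
$$B(x,y)+B(y,x)\le o(d(x,y))\quad\text{as }d(x,y)\to0. \tag{20}$$
*Then every regular EVI equilibrium flow is an EDI equilibrium flow.*

**Proof** Divide (11) on $[t,t+h]$ by $h$ and use the upper semicontinuity of $B(\cdot,v)$. Whenever $\Lambda(t):=\limsup_{h\downarrow0}d(x(t+h),x(t))/h$ is finite, we get
$$-B(x(t),v)\le\Lambda(t)\,d(x(t),v)-\tfrac\lambda2d^2(x(t),v)\qquad(v\in D). \tag{21}$$

**Proof of item 1.** The first claim follows from (9), as in Step 3 of Theorem 1. For the second, (3) and the finite slope give $B(y,\bar x)\le A\,d(y,\bar x)$ near $\bar x$, for some constant $A$. By (11), $d^2(x(h),\bar x)\le A'\int_0^hd(x(t),\bar x)\,dt$ for small $h$. Hence $d(x(h),\bar x)\le A'h$. By (18), Lemma 5 applies to $x$ and $x(\cdot+h)$ for small $h$, so $x$ is locally Lipschitz. Then (21) shows that $x(t)\in D$ for all $t$.

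**Proof of item 2.** By (21), $|\nabla_1\mathcal C|(x(t),x(t))\le|x'|(t)$ almost everywhere. It is thus enough to prove that $\Upsilon(x,a,b)\le-\int_a^b|x'|^2$.

Fix $\varepsilon>0$ and put $\ell=\int_a^b|x'|$. Use (20), and (11) with $v=x(s)$. For small $H$ and $a\le s\le t\le\min(s+H,b)$, they give
$$\int_s^tB(x(s),x(r))\,dr\le-\tfrac12d^2(x(s),x(t))+\varepsilon(t-s)\int_s^t|x'|. \tag{22}$$
By upper semicontinuity we may also assume that $B(x(s),x(b))\le\varepsilon$ for $s\in[b-H,b]$.

For $0<h<H$ and $a<s<a+h$, let $\Delta_{h,s}$ consist of $a$, $b$ and the points $s,s+h,s+2h,\dots$ in $[a,b]$. Then
$$\int_a^{a+h}\Upsilon(\Delta_{h,s};x)\,ds=\int_a^{a+h}B(x(a),x(r))\,dr+\int_a^{b-h}B(x(s),x(s+h))\,ds+\int_{b-h}^bB(x(s),x(b))\,ds.$$
The first and third terms add up to at most $\varepsilon h(\ell+1)$. Integrate over $h\in(0,H)$. In the middle term exchange the integrals, which is justified as in Lemma 5, and apply (22).

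The parameters $(h,s)$ fill a triangle of area $H^2/2$. So the mean of $\Upsilon(\Delta_{h,s};x)$ is at most
$$-\int_a^{b-H}\frac{d^2(x(s),x(s+H))}{H^2}\,ds+\varepsilon(3\ell+1).$$
Some division of mesh at most $H$ therefore satisfies this bound. Let $H\to0$, using Fatou's lemma, and then let $\varepsilon\to0$. ■

**Remark 3** These results contain the convergence, uniqueness and stability statements of [13, Theorems 1 and 2]. For uniqueness, [13] assumes a two-sided version of (3) only near points of $D$. This suffices for our argument as well, because under (A₆) the limit flow stays in $D$.

**Remark 4** One cannot delete (A₇) from Theorem 1, nor replace $o$ by $O$ in (20). On $\mathcal X=[0,3]\times[-1,1]$ let
$$\mathcal C\big((p,q),(p',q')\big)=-p+\big(|p-p'|-2|q'|\big)^++|q+q'|.$$
This cost is Lipschitz and is convex in its first argument, so (A₁)–(A₆) hold. Take $\bar x=(0,1)$ and $\tau=1/(n+\frac12)$. In (2), $q_k$ decreases by τ until it reaches $\tau/2$, and then alternates between $\pm\tau/2$. Since $2|q_k|\ge\tau$, we have $p_k=k\tau$ while $k\tau\le3$. On $[1,2]$ the limit is $(t,0)$. It has speed $1$ and $\Upsilon=0$, so (10) fails on every subinterval.

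### 2.5 Optimality of the rate and of the continuity assumption

**Theorem 3** *There are examples as follows. In each, $\mathcal X$ is a compact convex subset of a Hilbert space, and $\mathcal C$ is bounded, antisymmetric, and affine and continuous in each argument. Thus (A₂) and (3) hold with $\lambda=\kappa=0$. The EVI equilibrium flow $x$ from $\bar x$ is unique. Let $e(\tau)=\sup_{t\le1}d(x^\tau(t),x(t))$ be the error of (2).*

1. *For every η as in (H₂) and every $\tau\le1/2$, there is an example in $\mathbb R^3$ that satisfies (H₁) and (H₂) with this η and with $c_0=W(\bar x)=1$, and has $e(\tau)\ge\sqrt{\eta(\tau)}/50$.*
2. *For every $\alpha\in(0,1)$, there is a single example with $\mathcal C(x,\cdot)$ uniformly α-Hölder and $e(\tau)\ge\frac1{16}(\tau/2)^{\alpha/(4-2\alpha)}$ for all $\tau\le1/2$. Its flow is not absolutely continuous on any interval.*
3. *There is an example with a $C^\infty$ flow and $\liminf_{\tau\to0}e(\tau)>0$.*

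**Proof** An explicit Euler step pushes a rotation outwards. We use the projection on a thin cone to turn this defect into a drift along the axis.

For $a>0$ and $0<\sigma\le1/2$, set
$$Q(\sigma,a)=\{(p,z)\in\mathbb R\times\mathbb C:\ |z|\le\sqrt\sigma\,p,\ p\le2a\},$$
$$J(p,z)=(0,iz/\sigma),\qquad\mathcal C(x,y)=\langle Jy,x\rangle .$$
Then $|\mathcal C|\le4a^2$, and $\mathcal C(x,\cdot)$ is $2a/\sqrt\sigma$-Lipschitz. Hence
$$|\mathcal C(x,y)-\mathcal C(x,y')|\le|y-y'|^2/s+8a^2\min(1,s/\sigma). \tag{23}$$
The curve $x(t)=(a,a\sqrt\sigma e^{-it/\sigma})$ solves $x'=-Jx$, so it satisfies (11) with equality. Put $\bar x=x(0)$.

In (2), $x_{k+1}$ is the projection of $x_k-\tau Jx_k$ on $Q(\sigma,a)$. Suppose that $|z_k|=\sqrt\sigma p_k$. The projection on the untruncated cone is again on the lateral boundary, at height
$$\frac{p_k+\sqrt\sigma\,|(1-i\tau/\sigma)z_k|}{1+\sigma}=(1+\gamma)p_k,\qquad\gamma=\frac{\sqrt{\sigma^2+\tau^2}-\sigma}{1+\sigma}.$$
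For $\sigma\le\tau\le1/2$ we have $\tau/4\le\gamma\le\tau$. As $e^{1/2}<2$, the truncation is inactive while $k\tau\le1/2$. At $k=\lfloor1/(2\tau)\rfloor$ we get $p_k-a\ge ak\gamma\ge a/16$. The flow stays at height $a$, so
$$e(\tau)\ge a/16\qquad(\sigma\le\tau\le1/2). \tag{24}$$

In all three examples $B$ is bounded, Borel and antisymmetric. The proof of Lemma 5 therefore gives uniqueness of the flow.

**Proof of item 1.** Take $\sigma=\tau$, $8a^2=\eta(\tau)$ and $o=\bar x$. Concavity gives $\eta(\tau)\min(1,s/\tau)\le\eta(s)$, so (23) implies (4). Conclude by (24).

**Proof of item 2.** Let $\beta=\alpha/(2-\alpha)$, $\sigma_n=2^{-n}$ and $a_n=\sigma_n^{\beta/2}$. Take the $\ell^2$ product of the sets $Q(\sigma_n,a_n)$, $n\ge1$, with the sum of their costs. The product is compact and the series converges uniformly. Both the flow and the scheme act factor by factor.

Summing (23) gives the bound $|y-y'|^2/s+c_\beta s^\beta$. The choice $s=|y-y'|^{2-\alpha}$ yields the Hölder estimate. The lower bound on $e(\tau)$ is (24) in the factor with $\tau/2<\sigma_n\le\tau$. Finally,
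$$d\big(x(t),x(t+\pi\sigma_n)\big)\ge2\sigma_n^{(1+\beta)/2}$$
with $\beta<1$, so $x$ has a finite metric derivative at no point.

**Proof of item 3.** On complex sequences let $\langle z,w\rangle_*=\sum_{n\ge1}\operatorname{Re}(z_n\bar w_n)/\sigma_n$, with norm $\|\cdot\|_*$. In $\mathbb R\times\ell^2$, with its usual distance, take
$$\mathcal X=\{(p,z):\|z\|_*\le p\le2\},\qquad\mathcal C\big((p,z),(q,w)\big)=\langle iw,z\rangle_* .$$
Convergence in $\mathcal X$ implies weak convergence for $\langle\cdot,\cdot\rangle_*$, so $\mathcal C$ is separately continuous. The curve $x(t)=\big(1,(e^{-n^2-it/\sigma_n})_n\big)$ lies in $\mathcal X$, is $C^\infty$, and satisfies (11).

As before, $x_{k+1}$ is the projection on $\mathcal X$ of $(p_k,u)$, where $u_n=(1-i\tau/\sigma_n)z_{k,n}$. The projection on the untruncated cone is
$$p'=\frac{p_k}{1-\nu_k},\qquad z_n'=\frac{u_n}{1+\nu_k/\sigma_n}.$$
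Here $\nu_k=0$ if $\|u\|_*\le p_k$. Otherwise $\nu_k\in(0,1)$ is chosen so that $\|z'\|_*=p'$. To check this formula, note that the residual is $\nu_k(-p',(z_n'/\sigma_n)_n)$, which is normal to the cone by the Cauchy–Schwarz inequality. All the norms are finite, since by induction $|u_n|\le(1+\tau2^n)^{k+1}e^{-n^2}$.

Let $N=\lfloor1/\tau\rfloor$. If $p'>2$ at some first step $k<N$, then $p_{k+1}=2$ by convexity, and $e(\tau)\ge1$. Otherwise the formula describes the first $N$ steps. Choose $n$ with $\tau/2<\sigma_n\le\tau$. Then
$$2\ge|z_{N,n}|\ge e^{-n^2}\,2^{N/2}\exp\Big(-\sigma_n^{-1}\sum_{k<N}\nu_k\Big).$$
As $n=O(|\log\tau|)$, this gives $\sum_{k<N}\nu_k\ge\frac14\log2-o(1)$. Hence $p_N\ge\exp(\sum\nu_k)\ge2^{1/4}-o(1)$, whereas the flow stays at height $1$. ■

## 3 Applications

### 3.1 Stationary mean field games with local coupling

Let $\mathcal X$ be the set of probability measures on the torus $\mathbb T^N$, with the distance of $H^{-p}$ for some $p>N/2$. It is a compact convex subset of a Hilbert space. The functional $I(\xi)=\int|\nabla\sqrt\xi|^2$ is convex and l.s.c. on $\mathcal X$. Set
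$$\mathcal C(\xi,m)=I(\xi)+F(\xi,m),\qquad F(\xi,m)=\int f(y,m(y))\,\xi(y)\,dy,$$
when $I(\xi)$ and $I(m)$ are finite, and $\mathcal C=+\infty$ otherwise.

At an equilibrium, $\sqrt m$ is a ground state of $-\Delta+f(\cdot,m)$. This is the Hopf–Cole form of the stationary game with quadratic Hamiltonian [9]. Assumption (A₆) already fails for $f(y,r)=r^q$, because it would bound $\|m^q-1\|_\infty$ by a multiple of $\|m-1\|_{H^{-p}}$.

**Corollary 1** *Let $f$ be continuous, with $|f(y,r)|\le L(1+r^q)$ for some $0<q<2/N$. Let $I(\bar x)<\infty$. Then (2) converges along subsequences to EVI equilibrium flows on $[0,\infty)$. If $f$ is nondecreasing in $r$, the flow is unique and the whole scheme converges to it.*

**Proof** The Gagliardo–Nirenberg inequality for $\sqrt\xi$ gives $\int\xi^{1+q}\le A(1+I(\xi))^{Nq/2}$. Hence
$$|F(\xi,m)|\le A'\big(1+I(\xi)+I(m)\big)^{Nq/2},\qquad Nq/2<1.$$
The sublevels of $I$ are compact in $L^{1+q}$, so on them this topology agrees with that of $\mathcal X$. As $F$ is continuous on $L^{1+q}\times L^{1+q}$, it is uniformly continuous on products of sublevels. This gives (H₁) with $W\ge I/2$, and (A₂) with $\lambda=0$ along segments.

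Fix $\varepsilon>0$. If $I(\xi)+I(m)+I(m')$ is large, the sublinear bound gives
$$|F(\xi,m)-F(\xi,m')|\le\varepsilon\big(W(\xi)+W(m)+W(m')\big).$$
On the remaining compact set, uniform continuity bounds the same difference by $\varepsilon+K_\varepsilon d^2(m,m')$. By Remark 1, (H₂) holds.

Finally, the left side of (3) is $-\int(f(y,\xi)-f(y,m))(\xi-m)\,dy$, which is nonpositive when $f$ is nondecreasing. Apply Theorem 2. ■

### 3.2 Interaction games on the whole space

Let $\mathcal X=(\mathcal P_2(\mathbb R^N),\mathbb W_2)$ and $\mathcal C(\xi,m)=\iint\phi(x,y)\,\xi(dx)\,m(dy)$. Suppose that φ is continuous with at most quadratic growth, is λ-convex in $x$, and satisfies
$$|\phi(x,y)-\phi(x,y')|\le L(1+|x|+|y|+|y'|)\,|y-y'| .$$

**Corollary 2** *Suppose also that $\iint\phi\,d(\xi-m)\,d(\xi-m)\ge0$ for all $\xi,m\in\mathcal X$. Then, from every initial law, (2) converges on bounded time intervals with error $O(\sqrt\tau)$ to the unique EVI equilibrium flow. This flow is also an EDI equilibrium flow. If $\lambda>0$, then (17) holds with $\mu=\lambda$ and $\eta(\tau)=O(\tau)$.*

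**Proof** The cost is continuous with quadratic growth, so (H₁) holds. Apply Young's inequality to the bound on φ, and integrate against ξ and an optimal plan between the two second arguments. This gives (H₂) with η linear.

Each $\mathcal C(\cdot,m)$ is λ-convex along generalized geodesics, so (2) satisfies (14) by [1, Proposition 9.3.2, Lemma 9.2.7 and Theorem 4.1.2]. The positivity assumption is (3) with $\kappa=0$. Apply Theorem 2 and Proposition 1. ■

The positivity assumption holds for all antisymmetric kernels. It also holds for the congestion game of [13, Section 3.2.1], whose kernel is a quadratic potential plus a Gaussian interaction. That game can therefore be treated on the whole line, without restricting the strategies to a compact interval.

## A Estimates for reply sequences and flows

We assume (H₁)–(H₃), and that τ is small in terms of $\lambda$, $c_0$ and η. In particular $\tau\le1$ and $|\lambda|\tau\le1/2$. Taking $v=x_k$ in (14) gives $\delta_k^2\le4\tau g_k$, so Lemma 2 applies. Put
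$$r_k=g_k+24\eta(\tau)(W_k+W_{k+1})\ge0.$$

**Lemma 3** *Let $(x_k)$ be a reply sequence. For $v\in D$, and for both $i=k$ and $i=k+1$,*
$$\frac{d^2(x_{k+1},v)-d^2(x_k,v)}{2\tau}+\frac\lambda2d^2(x_{k+1},v)\le B(x_i,v)+r_k+8\eta(\tau)W(v). \tag{25}$$
*For $n\tau\le T+1$,*
$$d^2(x_n,x_0)+\tau\sum_{k\le n}W_k\le KW_0,\qquad\sum_{k<n}\delta_k^2\le4\tau\sum_{k<n}r_k\le KW_0\,\eta(\tau). \tag{26}$$
*If moreover $\tau\le h\le1/16$ and $0\le(n-m)\tau\le h$, then*
$$d^2(x_m,x_n)\le KW_0\big(|\log h|^{-1}+\eta(\tau)\big). \tag{27}$$

**Proof** **Step 1.** The right side of (14) equals $B(x_k,v)+g_k$, which gives (25) for $i=k$. For $i=k+1$, apply (7) once to $v$ and once to $x_{k+1}$.

**Step 2.** Let $u_k=d^2(x_k,x_0)$. By (8) and (6),
$$\sum_{k<n}r_k\le2(E_0-E_n)+112\eta(\tau)\sum_{k\le n}W_k\le c(W_0+u_n)+112\eta(\tau)\sum_{k\le n}W_k. \tag{28}$$
Sum (25) with $v=x_0$ and $i=k+1$, and use (5):
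$$\frac{u_n}2+\frac\tau2\sum_{k=1}^nW_k\le c\tau\sum_{k=1}^n(W_0+u_k)+\tau\sum_{k<n}r_k .$$
Insert (28). For small τ we have $112\eta(\tau)\le1/4$, and the terms in $W_1,\dots,W_n$ and $u_n$ can be absorbed on the left. Gronwall's lemma gives the first part of (26). The second part follows from (28) and $\tau\le\eta(\tau)$.

**Step 3.** For $j\le m$, use (25) with $v=x_j$, together with (5), (26) and Gronwall's lemma. This bounds both $d^2(x_m,x_j)$ and $d^2(x_n,x_j)$, and gives
$$d^2(x_m,x_n)\le K\big((n-j)\tau W_j+W_0\eta(\tau)\big).$$
If $m\tau\le\sqrt h$, the choice $j=0$ proves (27). Otherwise let $A=\min_{j\le m}(n+1-j)\tau W_j$. Then
$$KW_0\ge\tau\sum_{j\le m}W_j\ge A\sum_{j\le m}\frac1{n+1-j}\ge A\log\frac{n+2}{n+1-m}\ge A\log\frac1{2\sqrt h}\ge\frac A4|\log h| .$$
An index $j$ that attains $A$ proves (27). ■

**Lemma 4** *Let $(x_i)$ and $(y_j)$ be reply sequences from $\bar x$, with steps τ and σ, and let $[a,b]\subset[0,T]$. Suppose that $(x_i,y_j)$ satisfies (3) whenever $|i\tau-t|<\tau$ and $|j\sigma-t|<\sigma$ for some $t\in[a,b]$. Then*
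$$\sup_{t\in[a,b]}d^2(x^\tau(t),y^\sigma(t))\le K\Big(d^2(x^\tau(a),y^\sigma(a))+W(\bar x)\big(\eta(\tau)+\eta(\sigma)\big)\Big).$$

**Proof** Let $p_i(t)=(1-|t/\tau-i|)^+$ and $q_j(t)=(1-|t/\sigma-j|)^+$, and set
$$\Phi(t)=\sum_{i,j}p_i(t)q_j(t)\,d^2(x_i,y_j).$$
For $i\in\{k,k+1\}$ we have $\frac{|\lambda|}2d^2(x_{k+1},v)\le|\lambda|d^2(x_i,v)+2r_k$. So (25) gives
$$\frac{d^2(x_{k+1},y_j)-d^2(x_k,y_j)}{2\tau}\le B(x_i,y_j)+|\lambda|d^2(x_i,y_j)+3r_k+8\eta(\tau)W(y_j).$$
The same holds with the sequences exchanged, with remainders $\tilde r_l$.

For $t\in(k\tau,(k+1)\tau)\cap(l\sigma,(l+1)\sigma)$ in $[a,b]$, multiply both inequalities by $p_iq_j$, sum, and use (3):
$$\tfrac12\Phi'\le(\kappa+2|\lambda|)\Phi+3r_k+3\tilde r_l+8\eta(\tau)\sum_jq_jW(y_j)+8\eta(\sigma)\sum_ip_iW(x_i).$$
By (26), the integral of the last four terms is at most $KW(\bar x)(\eta(\tau)+\eta(\sigma))$. Gronwall's lemma now bounds Φ. Finally, $\sqrt{\Phi(t)}$ differs from $d(x^\tau(t),y^\sigma(t))$ by at most one step of each sequence, and these steps are controlled by (26). ■

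The last lemma is the contraction argument of [4, 13], written for curves that are only continuous.

**Lemma 5** *Let $x$ and $y$ be EVI equilibrium flows. Suppose that (3) holds for $(x(r),y(s))$ whenever $r,s\in[a,b]$ are close enough and both points are in $D$. Then*
$$d(x(t),y(t))\le e^{(\kappa-\lambda)(t-a)}d(x(a),y(a))\qquad(a\le t\le b).$$

**Proof** By (H₂) and (H₃), $\mathcal C$ is jointly l.s.c. on products of sublevels of $W$. So $B$ is Borel on $D\times D$. By Lemma 1, $B(x(r),y(s))$ and $B(y(s),x(r))$ are locally integrable in $(r,s)$.

For small $h$ and $t\in[a,b-h]$, the function
$$\Psi_h(t)=h^{-2}\iint_{[t,t+h]^2}d^2(x(r),y(s))\,dr\,ds$$
is $C^1$. Apply (11) to $x$ with $v=y(s)$ and to $y$ with $v=x(r)$. These points lie in $D$ for almost all $s$ and $r$. By Fubini's theorem and (3),
$$\Psi_h'(t)\le\frac2{h^2}\iint_{[t,t+h]^2}\Big(B(x(r),y(s))+B(y(s),x(r))-\lambda d^2(x(r),y(s))\Big)dr\,ds\le2(\kappa-\lambda)\Psi_h(t).$$
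Integrate and let $h\to0$. ■
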